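# The long-term memory capacity of idiotypic networks without clonal cross-talk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many B clones an idiotypic network can hold in long-term memory without causing clonal cross-talk. We use the immune model of Bartolucci, Mozeika and Annibale, with unbiased cytokines, fast B clones and a random regular B–T graph whose degrees satisfy $\kappa=(K-1)(L-1)>1$. We optimise over all positive definite B–B matrices that have death rates at most one and are independent of the B–T links. In equilibrium, and in the limit of vanishing error per clone, the largest fraction of memory clones is
$$\frac{1/\kappa-c^2}{1-c^2}$$
whenever this is positive. Here $c$ is the correlation between two signals received by an isolated B clone. Purely suppressive networks of bounded strength approach this value, with a lifetime exponential in the system size. For excitatory networks of bounded strength, the capacity is zero whatever their topology.

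## 1. Introduction

An organism remembers an infection long after the antigen has disappeared. Jerne's network theory [1] suggests an explanation: B clones recognise one another, and these idiotypic interactions might maintain a pattern of expanded and contracted clones. Parisi [2] raised the question of the storage capacity of such a network. A basic difficulty is that interactions strong enough to sustain one response may also spread it to unrelated clones [3, 4].

Statistical mechanics gives this difficulty a precise form. Sparse networks of B and T clones sustain extensively many responses in parallel, up to a transition at which clonal cross-talk appears [5, 6]. Before that transition, however, each response rests on finitely many T clones and is short-lived. Following [7], Bartolucci, Mozeika and Annibale [8] added excitatory interactions of strength $k$ between complementary pairs of B clones. They estimated a lifetime exponential in $1/(1-k)$, and their cavity analysis showed that the cross-talk region also grows with $k$.

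This leaves open whether any idiotypic network can provide permanent memory without cross-talk, and for how many clones. We answer both questions for reliable memory on regular graphs with unbiased cytokines. As in Gardner's approach to neural networks [9], we optimise over the interactions. We obtain the capacity in closed form and show that suppression is necessary and sufficient to reach it.

The closest rigorous results concern the paramagnetic phase of locally tree-like random factor graphs [10, 11]. They do not cover this optimisation, since the idiotypic network may be dense, full of short loops, or itself glassy. Our storage mechanism comes from low-density and expander codes [12], and related mechanisms occur in locked constraint problems [13] and expander Hopfield networks [14]. What has to be shown here is that it survives attachment to the disordered T layer, up to a limit that no network can exceed.

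Section 2 defines the model and states the results, and section 3 introduces a planted representation. Section 4 proves the upper bound. Sections 5 and 6 treat excitatory and suppressive interactions. Three lemmas are proved in the appendices.

## 2. The model

### 2.1. Interactions

There are $N$ T clones with activities $\sigma_i=\pm1$ and $P$ B clones with log-concentrations $b_\mu\in\mathbb R$. Each B clone has $K$ links and each T clone has $L$, so there are $n=KP=LN$ links. We fix $K,L\ge2$ with $\kappa=(K-1)(L-1)>1$, fix an inverse noise level $\beta>0$, and let $n\to\infty$. All constants may depend on $K,L,\beta$.

We call the B end of a link a *socket*. Socket $s$ belongs to the B clone $\mu(s)$. A uniformly random matching of sockets with T ends attaches it to a T clone $i(s)$. The cytokines $\xi_s$ are independent uniform signs. The matching and the signs form the *disorder*. We write $\mathbb E$ for the disorder average, and "whp" for "with probability tending to one".

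The signal at socket $s$ is $\tau_s=\xi_s\sigma_{i(s)}$, and clone $\mu$ receives $m_\mu=\sum_{\mu(s)=\mu}\tau_s$. The equilibrium law of [8] is
$$p(\sigma,b)\propto\exp\Big(-\tfrac12b^TAb+\sqrt\beta\,b^Tm\Big).$$
With $G=A^{-1}$, this means
$$p(\sigma)=Z^{-1}e^{\frac\beta2m^TGm},\qquad b\mid\sigma\sim\mathcal N(\sqrt\beta\,Gm,\;G).\tag{1}$$
Brackets $\langle\cdot\rangle$ denote equilibrium averages. The overlap of two independent equilibrium states is $q=N^{-1}\sum_i\sigma_i\sigma_i'$.

A *network* is a deterministic symmetric positive definite matrix $A$ with death rates $A_{\mu\mu}\le1$. Hence $G_{\mu\mu}\ge1/A_{\mu\mu}\ge1$. It is *excitatory* if all off-diagonal entries are nonpositive, and *suppressive* if they are all nonnegative. Its *strength* is
$$\Lambda=\max_\mu\sum_\nu|G_{\mu\nu}|\ge1 .$$
The network of [8] is excitatory, with unit diagonal and $\Lambda=1/(1-k)$.

### 2.2. Cross-talk and memory

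A sequence of networks is *free of cross-talk* if
$$\Delta:=n^{-1}\big(\log\mathbb EZ-\mathbb E\log Z\big)\longrightarrow0 .$$
For the network of [8], this says that the paramagnetic solution gives the free energy. Section 3 relates it to vanishing cavity correlations for general networks.

Each T clone is resampled at rate one from its conditional law under $p(\sigma)$. B clones are fast: given the T trajectory, their values at distinct times are independent and follow (1). A clone is *expanded* if $b_\mu>0$ and *contracted* if $b_\mu<0$.

Start in equilibrium, average over disorder and dynamics, and define
$$e_\mu(t)=\Pr\big(\operatorname{sgn}b_\mu(t)\ne\operatorname{sgn}b_\mu(0)\big),\qquad F(\varepsilon,t)=P^{-1}\,\#\{\mu:e_\mu(t)\le\varepsilon\}.$$
By reversibility, $e_\mu(t)$ is nondecreasing in $t>0$. The *memory capacity* of a class of networks is
$$\mathcal C=\lim_{\varepsilon\downarrow0}\ \sup\ \lim_{t\to\infty}\ \limsup_{n\to\infty}F(\varepsilon,t).$$
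The supremum runs over sequences in the class that are free of cross-talk and have bounded strength.

### 2.3. Results

Let $c$ be the mean of $\tau_1\tau_2$ under the law on $\{\pm1\}^K$ proportional to $e^{\beta(\tau_1+\dots+\tau_K)^2/2}$. The line $\kappa c^2=1$ is the bifurcation line found in [6, 8] for $A=I$. Put
$$f_*=\frac{1/\kappa-c^2}{1-c^2}.$$

**Theorem 1 (all networks).** *If $\kappa c^2>1$, no sequence of networks is free of cross-talk. If $\kappa c^2\le1$, then for every $\delta>0$ there is $\varepsilon>0$ such that every sequence free of cross-talk satisfies*
$$\limsup_n\ \sup_{t>0}F(\varepsilon,t)\le f_*+\delta .$$

**Theorem 2 (suppressive networks).** *Let $\kappa c^2<1$ and $0<f<f_*$. There is $f_0>0$ such that, for every $\varepsilon>0$, some sequence of suppressive networks with unit diagonal and bounded strength has these properties.*

*(i) It is free of cross-talk, and $\mathbb E\langle q^2\rangle\to0$.*

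*(ii) $\liminf_nF(\varepsilon,e^N)\ge f$.*

*(iii) Whp there is a set of at least $f_0P$ B clones on which every pattern can be stored. Namely, for each choice of signs $(z_\mu)$ on this set there is an initial state such that, with probability $1-o(1)$, at every time up to $e^N$ all but $\varepsilon P$ of these clones have $m_\mu=Kz_\mu$.*

**Theorem 3 (excitatory networks).** *For every $\delta>0$ there are $\varepsilon,C>0$ such that the following holds whp for every excitatory sequence free of cross-talk. Start from any state and choose a uniform time in $[0,e^{C\Lambda}]$. Then all but $\delta P$ B clones have probability at least $\varepsilon$ of being expanded and probability at least $\varepsilon$ of being contracted. Moreover, $\limsup_nF(\varepsilon/3,e^{C\Lambda})\le2\delta$.*

Thus, for $\kappa c^2<1$,
$$\boxed{\ \mathcal C_{\rm all}=\mathcal C_{\rm suppressive}=f_*,\qquad\mathcal C_{\rm excitatory}=0.\ }$$
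For example, $K=2$ gives $c=\tanh\beta$ and $f_*=[1-(L-2)\sinh^2\beta]/(L-1)$. Theorems 1 and 3 do not require $\Lambda$ to be bounded.

## 3. Planted representation

Detach the B layer and treat its signals as free spins. This gives the *isolated law* $\pi(\tau)\propto e^{\beta m^TGm/2}$ on $\{\pm1\}^n$. For fixed $\sigma$, the vector $\tau(\sigma)$ is uniform under the disorder, so
$$\hat Z:=Z/\mathbb EZ=2^{n-N}\sum_\sigma\pi(\tau(\sigma)).$$
Let $\mathbb P$ be the joint law of the disorder and an equilibrium state. Following the planting method [15], define $d\mathbb Q=\hat Z\,d\mathbb P$. Under $\mathbb Q$, the matching, $\sigma$ and $\tau$ are independent. The first two are uniform, $\tau$ has law $\pi$, and $\xi_s=\tau_s\sigma_{i(s)}$.

The relative entropy $D(\mathbb P\|\mathbb Q)$ equals $n\Delta$. Hence every event $E$ satisfies
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le n\Delta+\log2 .$$
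This gives the following rule.

**Transfer principle.** *Without cross-talk, events of exponentially small $\mathbb Q$-probability have $\mathbb P$-probability $o(1)$.*

Also $\hat Z\ge e^{-o(n)}$ whp when $\Delta\to0$, because $\mathbb E(\log\hat Z)_+\le1$.

To interpret $\Delta$, insert the links one at a time. Let $u_s$ be the $\mathbb Q$-mean of $\tau_s\sigma_{i(s)}$ given the matching and $\xi_1,\dots,\xi_{s-1}$. This is the cavity correlation between the two ends of link $s$ just before its insertion. Then $\hat Z=\prod_s(1+\xi_su_s)$, so
$$\Delta=-\frac1{2n}\sum_s\mathbb E\log(1-u_s^2).$$
We have $|u_s|\le\tanh(\beta K\Lambda)$. For bounded strength, freedom from cross-talk is therefore equivalent to $n^{-1}\sum_s\mathbb Eu_s^2\to0$.

We will also use the bounded differences inequality [16]. It applies to a function of $O(n)$ independent variables and of finitely many uniform permutations of length $O(n)$. If changing one variable or transposing two entries changes the function by $O(1)$, then it deviates from its mean by $x$ with probability at most $2e^{-x^2/(Cn)}$.

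## 4. Paramagnetic phase

### 4.1. A bifurcation bound for arbitrary networks

The following bound is of Kesten–Stigum type, but needs no assumption on the B layer.

**Proposition 4.** *Consider a sequence free of cross-talk and put $w_{st}=\mathbb E\langle\tau_s\tau_t\rangle$. Fix $R$, and partition the sockets deterministically into groups of size at most $R$. Write $s\sim t$ for distinct sockets in the same group. Then, summing over ordered pairs,*
$$\limsup_n\frac{L-1}n\sum_{s\sim t}w_{st}^2\le1 .$$

The proof amplifies a small set of guessed spins, as in robust reconstruction on trees [17], and tests the result on unused cytokines.

*Proof.* Suppose that $v=n^{-1}\sum_{s\sim t}w_{st}^2$ tends to $v_\infty>1/(L-1)$ along a subsequence. Choose $0<y_0<v_\infty$ and $\delta_1>0$ with
$$(1-\delta_1)(L-1)y_0^2>v_\infty .$$
The variable $y(\tau)=n^{-1}\sum_{s\sim t}w_{st}\tau_s\tau_t$ is bounded and has $\mathbb P$-mean $v$. Therefore
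$$\liminf\mathbb P(y\ge y_0)>0.\tag{2}$$

Independently mark each group as a *test group* with probability $\delta_1$, and each T clone as a *seed* with probability $\delta_2$. Let $u$ be a sign vector on the seeds, extended by zero. Define
$$X_s^0=\frac{u_{i(s)}}{\delta_2},\qquad X_s^{r+1}=\sum_{s'}\sum_{t\sim s'}w_{s't}\,\xi_{s'}\xi_t\,X_t^r .$$
Here $s'$ runs over the sockets other than $s$ that are attached to $i(s)$ and lie outside test groups. With $\varphi(x)=\max(-1,\min(1,x))$, put
$$U(u,\ell)=\frac1n\sum_{s\sim t\text{ in test groups}}w_{st}\,\xi_s\xi_t\,\varphi(X_s^r/\ell)\,\varphi(X_t^r/\ell).$$

*The statistic under $\mathbb Q$.* Condition on $\tau$ with $y(\tau)\ge y_0$, and take $u=\sigma$ on the seeds. The variables $\tilde X_s^r=\sigma_{i(s)}X_s^r$ obey the same recursion with $\tau$ in place of $\xi$.

For fixed $r$, explore the matching from two given sockets. With error $O(1/n)$, uniformly in $\tau$, the exploration couples to two independent, identically distributed trees in which every $s'$ is a uniform socket. At each step, the expected sum of the coefficients and the expected sum of their squares are
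$$\lambda_1=(1-\delta_1)(L-1)y,\qquad\lambda_2=(1-\delta_1)(L-1)v .$$
On the tree, $\tilde X^r$ therefore has mean $\lambda_1^r$. Its second moment divided by $\lambda_1^{2r}$, denoted $B_r$, satisfies
$$B_0=1/\delta_2,\qquad B_{r+1}\le(\lambda_2/\lambda_1^2)B_r+(LR/\lambda_1)^2 .$$
The ratio $\lambda_2/\lambda_1^2$ is bounded by a constant below one. So we can fix $r=r(\delta_2)$ with $B_r\le B$, where $B$ does not depend on $\delta_2$.

Take a power of two $\ell\in[B\lambda_1^r,2B\lambda_1^r)$. It lies in a finite set independent of $n$ and $\tau$. Since $\varphi(x)\ge x-x^2/4$, the mean of $\varphi(\tilde X^r/\ell)$ is at least $1/(3B)$. The conditional mean of $U$ is thus at least $2\theta-o(1)$, where $\theta=\delta_1y_0/(18B^2)$.

By bounded differences, $U\ge\theta$ except with exponentially small conditional probability. The transfer principle and (2) give
$$\liminf\mathbb P\big(\max\nolimits_{u,\ell}U\ge\theta\big)>0.\tag{3}$$

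*The statistic under $\mathbb P$.* Condition on the matching, the marks and the cytokines outside test groups. For fixed $(u,\ell)$, the test groups contribute independent centred terms, each bounded by $R^2$. Hence $U\ge\theta$ has probability at most $e^{-\theta^2n/(2R^4)}$.

Whp there are at most $2^{2\delta_2N}$ choices of $u$. As $\theta$ does not depend on $\delta_2$, a union bound contradicts (3) when $\delta_2$ is small. ∎

### 4.2. Proof of Theorem 1

Let $Y_\mu=(m_\mu^2-K)/(K(K-1))$ and $c_\mu=\mathbb E\langle Y_\mu\rangle$. Proposition 4, with the B clones as groups, gives
$$P^{-1}\sum_\mu c_\mu^2\le1/\kappa+o(1).\tag{4}$$

*All clones contribute to (4).* Under $\pi$, condition on the sockets outside $\mu$. The remaining weight has the form $e^{\beta G_{\mu\mu}m_\mu^2/2+hm_\mu}$. Compared with the law defining $c$, the law of $|m_\mu|$ is tilted by the nondecreasing function $e^{\beta(G_{\mu\mu}-1)m_\mu^2/2}\cosh(hm_\mu)$. So the conditional mean of $Y_\mu$ is at least $c$.

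Azuma's inequality and the transfer principle now give, for any deterministic set $V$ of clones,
$$\sum_{\mu\in V}c_\mu\ge c|V|-o(n).\tag{5}$$
With $V$ the set of all clones, (4) and (5) imply $\kappa c^2\le1$.

*Memory clones contribute almost one.* Let $p_\mu(\sigma)$ be the conditional probability of the less likely sign of $b_\mu$. Then $e_\mu(t)\ge\mathbb E\langle p_\mu\rangle$ for $t>0$. It suffices to bound the size of $\mathcal M=\{\mu:\mathbb E\langle p_\mu\rangle\le\varepsilon\}$.

Let $\Phi$ be the standard normal distribution function. Since $G_{\mu\mu}\ge1$, the conditional probability of $|b_\mu|<B$ is at most $\Phi(B+\Phi^{-1}(p_\mu))$. For $\mu\in\mathcal M$, Markov's inequality gives
$$\mathbb P(|b_\mu|<B)\le\eta_1:=\sqrt\varepsilon+\Phi\big(B+\Phi^{-1}(\sqrt\varepsilon)\big).$$

Under $\mathbb Q$, given $b$, the signals are independent with means $\tanh(\sqrt\beta\,b_{\mu(s)})$. By Hoeffding's inequality and transfer, the expected fraction of clones with $|b_\mu|\ge B$ and $|m_\mu|<K$ is at most $\eta_2+o(1)$ under $\mathbb P$, where $\eta_2=Ke^{-2\sqrt\beta B}$. Therefore
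$$\sum_{\mu\in\mathcal M}c_\mu\ge|\mathcal M|-2(\eta_1+\eta_2)P-o(n).$$

Use $c_\mu^2\ge2c_\mu-1$ on $\mathcal M$. On its complement, use $c_\mu^2\ge2cc_\mu-c^2$ and (5). With $f=|\mathcal M|/P$, inequality (4) becomes
$$f+(1-f)c^2\le1/\kappa+4(\eta_1+\eta_2)+o(1).$$
Choose $B$ large and then $\varepsilon$ small. ∎

## 5. Excitatory interactions

An excitatory network has the form $A=I-H$ with $H$ entrywise nonnegative. By Perron–Frobenius, $H$ has spectral radius below one, so $G$ is entrywise nonnegative. For distinct sockets put $J_{st}=\beta G_{\mu(s)\mu(t)}$, and define
$$\operatorname{cut}(U)=\sum_{s\in U,\,t\notin U}J_{st},\qquad\operatorname{cut}(\tau)=\operatorname{cut}\{s:\tau_s=1\}.$$
The cut of a union or intersection is at most the sum of the cuts.

Since $\pi(\tau)\le e^{-2\operatorname{cut}(\tau)}$, we have $\pi(\operatorname{cut}(\tau)>n)\le2^ne^{-2n}$. Without cross-talk, it follows that
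$$\mathbb P(\operatorname{cut}(\tau)\le n)\to1.\tag{6}$$

Let $V(R,W)$ be the set of sockets $s$ such that every $U\ni s$ with $|U|<R$ has $\operatorname{cut}(U)\ge W$. Appendix A proves the following.

**Lemma 5.** *Fix $R\ge2$ and $\eta>0$. For $W$ large enough, uniformly in $n$ and $J\ge0$, the vectors with $\operatorname{cut}(\tau)\le n$ have at most $2^{1+n(1/R+\eta)}$ distinct restrictions to $V(R,W)$.*

### 5.1. Decomposition into weakly bound sets

**Proposition 6.** *For every $\delta>0$ there are $R_1,W_1$ with the following property. For every excitatory sequence free of cross-talk, whp all but $\delta N$ T clones are covered by disjoint sets $S$ with*
$$|S|\le R_1,\qquad\operatorname{cut}(i^{-1}(S))\le W_1 .$$

*Proof.* We use small constants $\eta$ and $\zeta$, to be chosen in that order.

*Step 1: few sockets are highly connected.* Take $R\ge4L/\zeta^2$ and $W_0$ large, and put $V=V(R,W_0)$. Suppose that $|V|>\zeta n$ along a subsequence. Then whp at least $\zeta^2N/2$ T clones have two sockets in $V$.

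Each of these clones imposes an independent parity condition on the cytokines. A given sign vector on $V$ is therefore realised by some $\sigma$ with conditional probability at most $2^{-\zeta^2N/2}$. Lemma 5 and a union bound contradict (6). Hence $|V|\le\zeta n$ for large $n$.

*Step 2: rigid classes.* Call two sockets $W$-equivalent if every set containing exactly one of them has cut at least $W$. This is an equivalence relation. By symmetry among the sockets of a clone, a class is either a singleton or a union of whole B clones.

Let $W\ge W_0$ and $s\notin V$. Choose $U\ni s$ with $|U|<R$ and $\operatorname{cut}(U)<W_0$. The $W$-class of $s$ is the intersection of $U$ with fewer than $R$ further sets of cut below $W$. It therefore avoids $V$, has size below $R$, and has cut at most $RW$.

Now take $W>RW_0$. Suppose that $\tau$ is not constant on such a $W$-class, and let $U_0$ be the $W_0$-class containing it. The set $\{t\in U_0:\tau_t=1\}$ has cut at least $W$. So the disagreeing pairs inside $U_0$ have weight at least $W-RW_0$. When $\operatorname{cut}(\tau)\le n$, this happens in at most $n/(W-RW_0)$ classes $U_0$.

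Use as groups the $W$-classes outside $V$ and the singletons in $V$. By (6),
$$n^{-1}\sum_{s\sim t}(1-w_{st})\le\frac{2R^2}{W-RW_0}+o(1).$$
For $W$ and $n$ large, Proposition 4 therefore gives
$$\frac{L-1}n\sum_{\text{groups }U}|U|(|U|-1)\le1+\eta.\tag{7}$$
A group that is not a singleton has size at least $K$. So at most $(1+\eta)n/\kappa$ sockets lie in such groups. For small $\eta$, a fraction at least $p_1=(1-1/\kappa)/2$ of the sockets are singletons.

*Step 3: the components are small.* Join two T clones if they are attached to a common group. The exploration of a component couples locally to a branching process. Away from the root, its offspring number $X$ has mean at most $1+\eta$, by (7), and vanishes with probability at least $p_0=p_1^{L-1}$.

Let $y_j$ be the probability of surviving for $j$ generations. The inequality
$$1-(1-y)^X\le y\big[(1-y)X+y\mathbf 1_{X\ge1}\big]$$
gives $y_{j+1}\le y_j(1+\eta-p_0y_j)$. Thus $y_j\le2\eta/p_0$ for some $j$ depending only on $\eta$ and $p_0$.

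For $\eta\le1$, the root has at most four children on average. Its exploration therefore survives $j+1$ generations with probability at most $8\eta/p_0+o(1)$. It meets $V$ in those generations with probability at most $2^{j+3}L\zeta+o(1)$. Choose $\eta$ and then $\zeta$ so that the sum is below $\delta/2$.

By bounded differences, whp all but $\delta N$ T clones lie in components that avoid $V$ and have size at most $R_1=(LR)^{j+2}$. The sockets of such a component form a union of at most $LR_1$ classes. We may take $W_1=LR_1RW$. ∎

### 5.2. Proof of Theorem 3

Apply Proposition 6 with $\delta/(2K)$. All but $\delta P/2$ B clones then have all their T clones covered. For such a clone $\mu$, let $S_\mu$ be the union of the covering sets that it meets. Its sockets have cut at most $W'=KW_1$. Each T clone lies in at most $LR_1$ of the sets $S_\mu$.

A superscript $S$ denotes composition with the flip of all spins in $S$. Flipping $S_\mu$ changes $p(\sigma)$ by a factor at most $e^{2W'}$. The conditional means of $\sqrt\beta\,b_\mu$ before and after this flip add up to
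$$2\sum_{i(t)\notin S_\mu}J_{st}\tau_t,$$
where $s$ is any socket of $\mu$. This sum has modulus at most $2W'$. Since $G_{\mu\mu}\ge1$, the function $h(\sigma)=\Pr(b_\mu>0\mid\sigma)$ satisfies
$$h+h^{S_\mu}\ge\alpha:=\Phi(-W'/\sqrt\beta).\tag{8}$$
Neither $W'$ nor $\alpha$ depends on $\Lambda$.

We now use entropy production, as in [18]. Start from any state, whose relative entropy with respect to $p$ is at most $C_1\Lambda n$. Let $\phi^2p$ be the law at a uniform time in $[0,t]$. Entropy decreases at a rate at least four times the Dirichlet form of the square root of the density, and that functional is convex in the density. Hence
$$\sum_i\big\langle r_i(\phi-\phi^{\{i\}})^2\big\rangle\le C_1\Lambda n/t,$$
where $r_i$ is the flip rate of T clone $i$.

The rates are at least $e^{-C_2\Lambda}$, and one flip changes $p$ by a factor at most $e^{C_2\Lambda}$. Flipping the spins of $S_\mu$ in succession therefore gives
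$$\sum_\mu\big\langle(\phi-\phi^{S_\mu})^2\big\rangle\le e^{C_3\Lambda}n/t .$$
For $t=e^{C\Lambda}$ with $C$ large, at most $\delta P/2$ terms exceed $\alpha/4$. For every other covered clone, (8) yields
$$\alpha\le\langle\phi^2h\rangle+\langle\phi^2h^{S_\mu}\rangle\le(1+2e^{2W'})\langle\phi^2h\rangle+\alpha/2 .$$
The same argument applies to $b_\mu<0$. This proves the first assertion with $\varepsilon=\alpha/(2+4e^{2W'})$.

Finally, start in equilibrium. At most $(2\delta+o(1))P$ clones are exceptional with probability above $1/2$. Every other clone has time-averaged error at least $\varepsilon/2$, and hence $e_\mu(e^{C\Lambda})\ge\varepsilon/2$ by monotonicity. ∎

## 6. Suppressive interactions

### 6.1. Competition in overlapping niches

Fix $0<f<f_*$, so that
$$\lambda:=\kappa\big(f+(1-f)c^2\big)<1 .$$
Let $g$ be even, and choose a set $\mathcal M$ of $M=g\lfloor fP/g\rfloor$ memory clones. Partition $\mathcal M$ in five ways into *niches* of size $g$. The other clones have unit death rate and no idiotypic interactions. On $\mathcal M$, set
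$$\beta G=\Gamma I-\gamma H,\qquad H=\sum_{\text{niches }a}\mathbf 1_a\mathbf 1_a^T,\qquad\Gamma\ge5g\gamma+2\beta .$$
The row sums of $H$ equal $5g$. Hence $G\succeq2I$ on $\mathcal M$, and there
$$A=(\beta/\Gamma)\sum_{j\ge0}(\gamma H/\Gamma)^j .$$
This network is suppressive and has bounded strength. We make its diagonal equal to one in section 6.4.

Its isolated law is $\pi\propto\pi_0\prod_a\psi_a$, where
$$\psi_a=\exp\Big(-\frac\gamma2\Big(\sum_{\mu\in a}m_\mu\Big)^2\Big)\le1 .$$
Under $\pi_0$ the clones are independent, with weights $e^{\Gamma m_\mu^2/2}$ on $\mathcal M$ and $e^{\beta m_\mu^2/2}$ elsewhere. We write $\hat Z_0$ and $\mathbb Q_0$ for the objects of section 3 built from $\pi_0$. The next two lemmas are proved in appendices B and C.

**Lemma 7.** *Let $\eta>0$. Take $g$ large, then $\alpha>0$ small, then $\gamma$ large, then $\Gamma$ large. For large $n$, the niches can be chosen with the following properties.*

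*(a) $\pi\le e^{\eta n+o(n)}\pi_0\prod_a\psi_a$.*

*(b) Uniformly in $\theta\in\mathbb R$,*
$$\log\pi^{\otimes2}\Big[\exp\Big(\theta\sum_{\mu(s)\in\mathcal M}\tau_s\tau_s'\Big)\Big]\le\tfrac12(1+\eta)K^2M\theta^2+o(n).$$

*(c) Every set of $\ell=\lfloor\alpha M\rfloor$ memory clones meets at least $2\ell$ niches in exactly one clone.*

**Lemma 8.** *For every $q_0>0$ there is $c_1>0$, independent of $g$ and $\Gamma$, with the following property. Draw the disorder and $\sigma$ from $\mathbb Q_0$, and draw an independent equilibrium state $\sigma'$ of that system. Then $|q|>q_0$ has probability at most $e^{-c_1n}$ for large $n$.*

### 6.2. Absence of cross-talk

Write $\tau=\tau(\sigma)$ and $\tau'=\tau(\sigma')$, so that $q=\tau\cdot\tau'/n$. For an event $E$ on such pairs, put
$$\hat Z[E]=2^{n-N}\sum_{\sigma'}\pi(\tau')\,\mathbf 1_E(\tau,\tau').$$

*Small overlaps.* Fix $\sigma,\sigma'$ with overlap $x$. The vector $(\sigma_{i(s)}\sigma'_{i(s)})_s$ is uniform among sign vectors with sum $nx$. For each attainable $x$, this gives
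$$\mathbb E_{\mathbb Q}\hat Z[E,\,q=x]=2^{n-N}\frac{\binom N{N(1+x)/2}}{\binom n{n(1+x)/2}}\;\pi^{\otimes2}(E,\,q=x).\tag{9}$$
The prefactor is $e^{n(1-1/L)I(x)+o(n)}$, where
$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\tfrac12x^2+O(x^4).$$

A clone outside $\mathcal M$ contributes to $\tau\cdot\tau'$ a bounded centred variable of variance $K(1+(K-1)c^2)$. Also
$$fK+(1-f)\big(1+(K-1)c^2\big)=1+\frac\lambda{L-1}<\frac L{L-1}.$$
Fix $v_0$ strictly between the last two quantities. For small $\eta$, Lemma 7(b) gives
$$\log\pi^{\otimes2}[e^{\theta\,\tau\cdot\tau'}]\le\tfrac12nv_0\theta^2+o(n)\qquad(|\theta|\le\theta_0),\tag{10}$$
where $\theta_0>0$ does not depend on the parameters of Lemma 7. The same bound holds for $\pi_0$, by Hoeffding's lemma on the memory clones.

Chernoff's bound and (9) now give $q_0,c_2>0$ such that
$$\mathbb E_{\mathbb Q}\hat Z[q=x]\le e^{-c_2x^2n+o(n)}\qquad(|x|\le q_0),\tag{11}$$
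and likewise for $\hat Z_0$ under $\mathbb Q_0$. Decrease $q_0$ so that $I(q_0)\le f/(4K)$, and take $c_1$ from Lemma 8. Then fix $\eta$ small enough for (10), with $\eta<\min\{c_1/8,\,f/(4K)\}$.

*Large overlaps.* Lemma 8, (11) and Markov's inequality show that, outside $\mathbb Q_0$-probability $e^{-c_1n/4+o(n)}$,
$$\hat Z_0[|q|>q_0]\le e^{-c_1n/2}\hat Z_0,\qquad\hat Z_0[|q|\le q_0]\le e^{c_1n/4}.$$
Together these give $\hat Z_0[|q|>q_0]\le2e^{-c_1n/4}$. Lemma 7(a) bounds both $d\mathbb Q/d\mathbb Q_0$ and $\hat Z[E]/\hat Z_0[E]$ by $e^{\eta n+o(n)}$. Hence, for large $n$,
$$\mathbb Q\big(\hat Z[|q|>q_0]>e^{-c_1n/9}\big)\le e^{-c_1n/9}.\tag{12}$$

*Conclusion.* By (11) and (12), $\hat Z\le e^{o(n)}$ with $\mathbb Q$-probability tending to one. Also $\mathbb Q(\hat Z<1/2)\le1/2$. Changing measure gives $\mathbb P(\hat Z\ge1/2)\ge e^{-o(n)}$.

Since the strength is bounded, $\log\hat Z$ has bounded differences. Its mean must therefore be at least $-o(n)$, which means $\Delta\to0$.

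For any fixed $x>0$, (11) and (12) also make $\hat Z[|q|>x]$ exponentially small outside an event of exponentially small $\mathbb Q$-probability. Transfer this to $\mathbb P$ and divide by $\hat Z\ge e^{-o(n)}$. We obtain $\mathbb E\langle q^2\rangle\to0$, which proves (i).

### 6.3. Lifetime and stored patterns

Call a clone *saturated* if $|m_\mu|=K$. Put $\zeta=\alpha/12$. Call a state *good* if at most $\zeta M$ memory clones are unsaturated and at most $\zeta M$ niches have a nonzero sum of signals.

Let $u_\Gamma$ be the $\pi_0$-probability that a memory clone is unsaturated. It tends to zero as $\Gamma\to\infty$. For large $\gamma$ and $\Gamma$, Lemma 7(a) gives
$$\pi(\text{not good})\le e^{\eta n+o(n)}\big(2^Mu_\Gamma^{\zeta M}+e^{-\gamma\zeta M/2}\big)\le e^{-3n}.$$
The left side equals $\mathbb E[\hat Z\langle\mathbf 1_{\text{not good}}\rangle]$. So whp the states that are not good have equilibrium weight at most $e^{-2n}$. There are $Ne^N$ updates on average by time $e^N$. The stationary trajectory therefore stays good throughout that interval with probability $1-o(1)$.

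Define the *pattern* $z\in\{\pm1\}^{\mathcal M}$ by the signal at the first socket of each memory clone. Along a good trajectory, $z(t)$ differs from $z(0)$ in fewer than $\ell$ places. To see this, suppose otherwise. One update changes at most $L$ entries, so at some time the number of differences lies in $[\ell,\ell+L)$.

By Lemma 7(c), at least $2\ell-5L$ niches then contain exactly one changed clone. At one of the two times, each of these niches has a nonzero sum or an unsaturated clone. Goodness allows at most $2(\zeta+5\zeta)M=\alpha M$ such niches. This is a contradiction for large $n$.

If a memory clone is saturated, the conditional mean of $\sqrt\beta\,z_\mu b_\mu$ is at least $K(\Gamma-5g\gamma)$, and its variance is at most $\Gamma$. For large $\Gamma$ and $n$, we conclude that
$$M^{-1}\sum_{\mu\in\mathcal M}e_\mu(e^N)\le2\alpha .$$
Hence $\liminf F(\varepsilon,e^N)\ge f(1-2\alpha/\varepsilon)$. Running the construction with $(f+f_*)/2$ in place of $f$, and with $\alpha$ small, proves (ii).

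For (iii), note that patterns are uniform under $\pi_0$. Thus
$$\pi^{\otimes2}(z=z')\le e^{\eta n+o(n)}2^{-M}.$$
By (9) and our choices of $q_0$ and $\eta$, the $\mathbb Q$-mean of $\hat Z[z=z',\,|q|\le q_0]$ is at most $e^{-nf(\log2-1/2)/K+o(n)}$. Combine this with (12) and transfer. With $\mathbb P$-probability $1-o(1)$, the pattern of $\sigma$ has equilibrium weight at most $e^{-c_3n}$, where $c_3>0$ does not depend on $\varepsilon$.

Whp there are therefore at least $e^{c_3n}/2$ patterns, each represented by a state whose trajectory stays good with probability $1-o(1)$. The Sauer–Shelah lemma [19] says that more than $\sum_{j<d}\binom Mj$ binary vectors of length $M$ take all possible values on some $d$ coordinates. We obtain such a set with $d\ge f_0P$, where $f_0>0$ depends only on $c_3$.

Along each of these good trajectories, $m_\mu(t)=Kz_\mu(0)$ for all but $(\alpha+\zeta)M$ memory clones. Taking $\alpha\le\varepsilon/2$ proves (iii).

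### 6.4. Unit death rates

Put $v_\mu=\sqrt{1-A_{\mu\mu}}$ and $A'=A+vv^T$. This adds a common competition term to the memory clones. The new network is suppressive and has unit diagonal. With $u=Gv$,
$$G'=G-\frac{uu^T}{1+v^Tu}.$$
The entries of $u$ are bounded and $v^Tu\ge M/2$, so the strength remains bounded.

Each state's weight is multiplied by a factor between $e^{-C(u^Tm)^2/n}$ and $1$. The quantity $u^Tm$ is linear in $\sigma$ with bounded coefficients, so Cauchy–Schwarz gives
$$\langle(u^Tm)^2\rangle\le C'N^2\langle q^2\rangle^{1/2}.\tag{13}$$
By Jensen's inequality and (i), $\mathbb E\log Z'\ge\log\mathbb EZ-o(n)$. In particular, the new isolated law is at most $e^{o(n)}\pi$.

Lemma 7(a) and (10) therefore still hold, and sections 6.2 and 6.3 apply to $A'$. Only the reading of $b_\mu$ needs another check. Its variance has decreased, and by (13) for the new system its conditional mean has changed by $o(1)$ in probability. This completes the proof of Theorem 2. ∎

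## 7. Conclusions and outlook

The capacity has a simple interpretation. Freedom from cross-talk allows a mean squared signal correlation of at most $1/\kappa$ per B clone. On average, ordinary clones use at least $c^2$ of this allowance and reliable memory clones use almost one. Competition in large overlapping niches gives those clones an exponential lifetime at arbitrarily small further cost.

Excitation behaves differently. Without cross-talk, an excitatory system decomposes almost entirely into finite, weakly bound sets. Reliable memory then lasts at most $e^{C\Lambda}$, which has the same form as the estimate of [8] for complementary pairs.

The capacity counts reliable clones in equilibrium, with the degrees fixed before the error tends to zero. It does not count independent bits, because memory clones that share a T clone are correlated. Theorem 2(iii) shows that the number of bits is extensive but does not optimise it. The capacity at a fixed positive error remains open, as do biased cytokines and networks adapted to the B–T links.

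## Appendix A. Counting configurations with a small cut

We prove Lemma 5 by random contraction, an idea from [20]. Open each pair of sockets independently with probability $1-e^{-J_{st}/\sqrt W}$. Fix $\tau$ with $\operatorname{cut}(\tau)\le n$. With probability at least $e^{-n/\sqrt W}$, no disagreeing pair is open. Condition on this event.

Call $s$ *bad* if $\sum_{t:\tau_t\ne\tau_s}J_{st}\ge W/(2R)$. There are at most $4Rn/W$ bad sockets.

Generate the open pairs in $R$ independent rounds, each with rates $J_{st}/(R\sqrt W)$. Grow a set from $s\in V=V(R,W)$, adding one socket per round. While it has fewer than $R$ elements and no bad socket, its agreeing outgoing pairs have weight at least $W/2$. It then fails to grow with probability at most $e^{-\sqrt W/(2R)}$.

Consequently, except with probability $Re^{-\sqrt W/(2R)}$, the open cluster of $s$ has at least $R$ sockets or contains a bad one. By Markov's inequality, with conditional probability at least $1/2$ the number of clusters meeting $V$ is at most
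$$d=n\big(1/R+4R/W+2Re^{-\sqrt W/(2R)}\big).$$

An outcome with at most $d$ such clusters admits at most $2^d$ restrictions to $V$ that are constant on clusters. Each restriction being counted is admitted in this way with probability at least $\frac12e^{-n/\sqrt W}$. There are therefore at most $2^{d+1}e^{n/\sqrt W}$ of them. Take $W$ large. ∎

## Appendix B. Random niches

We prove Lemma 7 using five independent uniform partitions.

### B.1. An inequality for one niche

Let $r$ be a law on a finite set $\Omega$, and let $\chi\ge0$ be a symmetric function on $\Omega^g$. Call $(r,\chi)$ *balanced* if $r^{\otimes g}[\chi\mid x_1]=1$ on the support of $r$. For a law $\rho$ on $\Omega^2$, put $\Theta(\rho)=\rho^{\otimes g}[\chi(x)\chi(x')]$. We need the inequality
$$\log\Theta(\rho)\le C\,D(\rho\|r^{\otimes2})\quad\text{for all }\rho.\tag{14}$$

*Hard competition.* Let $r$ be uniform on $\{\pm1\}$, and let $\chi$ be the normalised indicator of $\sum_jx_j=0$. Then $\Theta(\rho)$ is the mean of $\prod_j4\rho(x_j,x_j')$ over two independent uniform zero-sum vectors.

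The pairs $++$ and $--$ occur equally often, as do $+-$ and $-+$. Put $y=\rho[xx']$. The arithmetic–geometric mean inequality bounds the product by $\prod_j(1+yx_jx_j')$. For zero-sum vectors, $\prod_j(1+tx_j)=(1-t^2)^{g/2}$, which determines the moments of $x$. Expanding gives
$$\Theta(\rho)\le\sum_{j=0}^{g/2}\frac{\binom{g/2}j^2}{\binom g{2j}}\,y^{2j}\le\sum_{j=0}^{g/2}y^{2j}.$$
Treating $y^2\le1/2$ and $y^2>1/2$ separately, we find $\log\Theta\le2y^2\log g$. Pinsker's inequality gives (14) with $C=4\log g$.

*Stability.* Suppose that balanced pairs $(r_j,\chi_j)$ converge to a pair $(r,\chi)$ satisfying (14). We claim that, for any $C'>C$, they eventually satisfy (14) with $C'$.

Otherwise, take violating laws $\rho_j$ and pass to a convergent subsequence. Lower semicontinuity of relative entropy forces the limit to be $r^{\otimes2}$. Write $\rho_j=r_j^{\otimes2}+t_ju_j$, with $\|u_j\|=1$, $t_j\downarrow0$ and $u_j\to u$.

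Balance removes the linear term of the polynomial $\Theta_j$. Hence $\log\Theta_j(\rho_j)=t_j^2(Q(u)+o(1))$, where $Q$ is the quadratic term of $\Theta$ at $r^{\otimes2}$. Now use
$$D(\rho\|\rho')\ge\frac12\sum\frac{(\rho-\rho')^2}{\max(\rho,\rho')}.$$
It follows that $u$ vanishes outside the support of $r^{\otimes2}$ and that $Q(u)\ge\frac{C'}2\sum u^2/r^{\otimes2}$. Expanding (14) at $r^{\otimes2}+tu$ gives $Q(u)\le\frac C2\sum u^2/r^{\otimes2}$, a contradiction.

*The actual weights.* First restrict to the two saturated states. Let $\bar\psi$ be the uniform mean of $\psi$ on these states, so that $\bar\psi\ge1/(g+1)$. By stability, for large $\gamma$ the function $\psi/\bar\psi$ satisfies (14) with $C=5\log g$.

Now let $\Omega=\{\pm1\}^K$, and let $p_\Gamma$ be the law of one memory clone under $\pi_0$. Brouwer's theorem gives an even function $\phi:\Omega\to[\min\psi,1]$ with
$$\phi(x)=\mathrm E\,\psi(x,X_2,\dots,X_g),$$
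where the $X_j$ are independent with law proportional to $p_\Gamma\phi^4$. Define
$$r=\frac{p_\Gamma\phi^5}{p_\Gamma[\phi^5]},\qquad\chi=\frac{\psi}{z_0\prod_j\phi(x_j)},\qquad z_0=\Big(\frac{p_\Gamma[\phi^4]}{p_\Gamma[\phi^5]}\Big)^{g-1}.$$
This pair is balanced. As $\Gamma\to\infty$ it converges, with $r$ becoming uniform on the saturated states and $\chi$ tending there to $\psi/\bar\psi$. Stability gives (14) with $C=6\log g$ for large $\Gamma$.

Finally,
$$\prod_\mu p_\Gamma\prod_a\psi=\omega^M\prod_\mu r\prod_a\chi,\qquad\omega=p_\Gamma[\phi^5]\,z_0^{5/g}\xrightarrow[\Gamma\to\infty]{}\bar\psi^{5/g}.\tag{15}$$

### B.2. Moments and expansion

Let $\Xi=r^{\otimes M}[\prod_a\chi]$. For fixed clone states, average the product of $\chi$ over one random partition. The result has $r^{\otimes M}$-mean one, so its fifth power has mean at least one. Thus the mean of $\Xi$ is at least one.

Consider two configurations with joint empirical law $\rho$. Their arrangement in a random partition is an independent $\rho$-sample conditioned on having that empirical law. The conditioning event has probability at least $n^{-O(1)}$. The contribution of $\rho$ to the mean of $\Xi^2$ is therefore at most
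$$n^{O(1)}e^{-MD(\rho\|r^{\otimes2})}\Theta(\rho)^{5M/g}\le n^{O(1)}\exp\Big(-M\Big(1-\frac{30\log g}g\Big)D(\rho\|r^{\otimes2})\Big).\tag{16}$$

There are polynomially many empirical laws. For large $g$, the second moment inequality thus gives $\Xi\ge1/2$ with probability at least $n^{-O(1)}$. Since $\log\Xi$ has bounded differences, $\Xi\ge e^{-o(n)}$ whp. With (15), this proves (a).

By Markov's inequality, whp the actual contributions to $\Xi^2$ obey (16) simultaneously for all $\rho$, with a larger polynomial factor. If $\sum_{\mu(s)\in\mathcal M}\tau_s\tau_s'=KMy$, Pinsker's inequality gives $D(\rho\|r^{\otimes2})\ge y^2/2$, because $r$ is even. For large $g$, this value of $y$ therefore has $\pi^{\otimes2}$-probability at most $e^{-My^2/(2(1+\eta))+o(n)}$. Summing over $y$ proves (b).

For (c), expose the $5\ell$ placements of a fixed set of $\ell$ clones. Each enters an already occupied niche with conditional probability at most $2g\alpha$. If there are at most $3\ell/2$ such repeats, at least $2\ell$ niches are met exactly once. The probability that some set fails is at most
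$$\binom M\ell\,2^{5\ell}\,(2g\alpha)^{3\ell/2},$$
which tends to zero for small $\alpha$. All three properties hold whp, so we can fix niches that satisfy them. ∎

## Appendix C. The system without niches

We prove Lemma 8. Consider a finite ferromagnetic Ising model with zero-field correlations $C_{0j}$. A special case of the theorem of Ding, Song and Sun [21, Theorem 1.1] states that, in any external field,
$$0\le d_j:=\tfrac12\big(\mathrm E[\tau_0\mid\tau_j=1]-\mathrm E[\tau_0\mid\tau_j=-1]\big)\le C_{0j}.$$
The lower bound is the FKG inequality.

Draw $\tau$ at zero field. Observe $y_j=\tau_j\zeta_j$ for $j\ne0$, where the $\zeta_j$ are independent signs with known means $\theta_j$. Reveal the observations in turn. Each posterior is a ferromagnet in a field. If $\tau_j$ has current mean $u$, revealing $y_j$ changes the posterior mean of $\tau_0$ by a martingale increment of variance
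$$d_j^2\,\frac{\theta_j^2(1-u^2)^2}{1-\theta_j^2u^2}\le C_{0j}^2\theta_j^2 .$$
Consequently,
$$\mathrm E\big(\mathrm E[\tau_0\mid y]\big)^2\le\sum_jC_{0j}^2\theta_j^2.\tag{17}$$
The same computation applies to several observations of a single spin, with $C_{0j}=1$.

Call two T clones adjacent if they share a B clone. Let $\bar\sigma_i$ be the equilibrium conditional mean of $\sigma_i$ given all spins at distance at least $r$ from $i$. Under $\mathbb Q_0$, with error $o(1)$, the neighbourhood of $i$ is a tree. Its B clones independently lie in $\mathcal M$ with probability $f$.

We use the recursion familiar from Ising reconstruction [22]. The data below a T clone consist of the clone types, the cytokines and the leaf spins. By flip symmetry, they are equivalent to one observation of the above kind with a random known $\theta$. Let $x_j=\mathrm E\theta^2$ for a non-root clone at height $j$.

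Apply (17) first at the B clones and then at the T clone. Correlations are $c$ outside $\mathcal M$ and at most one inside it. Hence $x_0=1$ and $x_{j+1}\le\lambda x_j$. At the root,
$$\mathbb E_{\mathbb Q_0}\bar\sigma_i^2\le2\lambda^r+o(1).$$
Fix $r$ with $2\lambda^r<q_0^2/16$. By bounded differences, $N^{-1}\sum_i|\bar\sigma_i|\le q_0/2$ except with exponentially small probability. The same holds for $\sigma'$, which has the same joint law with the disorder.

Colour the T clones with boundedly many colours so that clones of the same colour are at distance greater than $2r$. Fix a colour. Condition on the disorder, on $\sigma$, and on the spins of $\sigma'$ at distance at least $r$ from every clone of that colour. The variables $\sigma_i(\sigma_i'-\bar\sigma_i')$ of that colour are then independent, centred and bounded.

Hoeffding's inequality and a union bound over colours give
$$\Big|N^{-1}\sum_i\sigma_i(\sigma_i'-\bar\sigma_i')\Big|\le q_0/2$$
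except with exponentially small probability. Together, the two estimates give $|q|\le q_0$. Neither exponential rate depends on $g$ or $\Gamma$. ∎
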